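# Maximum-Likelihood TDOA Localization at Every Noise Level: Quadratic Growth and Local Strong Convexity Away from the Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximum-likelihood (ML) localization of a source in $\mathbb R^n$, $n\ge2$, from time-difference-of-arrival (TDOA) measurements at $m$ sensors with Gaussian noise. Liu, Pun, and So showed that the ML objective is locally strongly convex at an optimal solution when the noise is below a geometry-dependent threshold. We remove the threshold. If the sensors do not lie in a hyperplane, then at every noise level the objective is almost surely strongly convex near each local minimizer that is not a sensor. Our main quantitative result holds for every array, source, and noise level: with probability at least $1-\delta$, the objective grows globally and quadratically in the fitted range differences, with constant at least $\delta/(24(n+2)\log(7m))$. In the plane and for large $m$, this constant is optimal up to an absolute factor. Finally, suppose that the sensors do not lie on a quadric and that the source lies in a known compact set avoiding them. Then, with high probability, the gradient descent (GD) and Levenberg-Marquardt (LM) methods, started from the best point of a fixed grid, converge linearly to the ML estimate whenever it exists and is not a sensor. Neither the grid nor the rate depends on the noise level.**

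## I. Introduction

TDOA measurements allow an array of sensors to locate a source whose emission time is unknown. The ML formulation of this problem is non-convex. It is usually handled by computing a rough estimate, such as the closed-form one in [2], and refining it by the GD or LM method [3]. Liu, Pun, and So [1, Theorem 2] supported this practice by showing that the Hessian of the ML objective is positive definite at an optimal solution. They require the noise level $\sigma$ to lie below a threshold proportional to the smallest eigenvalue of the Gauss-Newton matrix at the source. This threshold is small when the geometry is poorly conditioned, for instance when the source is far from the array.

Later results also rely on a noise condition or on a limit. For time-of-arrival measurements, Pun and So established local strong convexity [4] and global strong convexity [5] under conditions on the noise and the geometry. For range differences with independent errors, Zeng et al. [6] fixed $\sigma$ and let $m\to\infty$. They proved that the limiting objective has a positive definite Hessian at the source and constructed an asymptotically efficient estimator. They also noted that they knew of no algorithm guaranteed to find the global ML solution. In all these analyses, the curvature at the estimate is inherited from a noiseless or limiting problem. This leads us to ask whether small noise is needed at all.

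We show that it is not. First, we prove a global quadratic growth inequality for every array, source, and noise level (Theorem 1). It bounds the Hessian at any optimal solution other than a sensor from below by a multiple of the Gauss-Newton matrix there. For $n=2$, the growth constant has the best possible order in the number of sensors and the failure probability (Theorem 4). Second, if the sensors do not lie in a hyperplane, the Hessian is almost surely positive definite at every local minimizer other than a sensor, even where the Gauss-Newton matrix is singular (Theorem 2). Third, under a non-degeneracy condition on the array, we obtain a region of strong convexity and a linear rate for the GD and LM methods that are uniform in $\sigma$ (Theorem 3 and Corollary 1). At large noise we do not claim that the ML estimate exists or is close to the source.

Our proofs draw on several earlier ideas. Qualitative non-degeneracy under generic perturbations is a classical consequence of Sard's theorem; see [7] for a semialgebraic theory. The additional work in Theorem 2 concerns points where the data do not perturb the gradient in every direction. The proof of Theorem 1 is a Gaussian version of the contact-set argument behind Jensen's lemma [8, Lemma A.3], and it uses Minty's resolvent [9]. The closest quantitative result we know is due to Hansen and Sokol [10]. They bound the expected divergence of a nonlinear least-squares fit by its degrees of freedom and, under regularity conditions, express this divergence through the Hessian and the Gauss-Newton matrix. Where those conditions hold, their results and our Lemma 1 would give the $\sigma$-independent part of our Hessian bound, up to a constant. They do not give global growth, on which our convergence results depend.

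Section II formulates the problem and Section III describes the methods. Section IV contains the analysis, Section V gives two examples showing its limits, and Section VI concludes.

## II. Problem Formulation

Let $n\ge2$ and $m\ge3$. The sensors $a_1,\dots,a_m\in\mathbb R^n$ may be repeated but are not all equal. Put $r_i(x)=\|x-a_i\|$ and $r=(r_1,\dots,r_m)^T$. As in [1], we observe
$$d_i=r_i(x^\star)-r_1(x^\star)+\sigma(z_i-z_1),\qquad i=2,\dots,m,\tag{1}$$
where $x^\star$ is the source, $\sigma>0$, and $z\sim\mathcal N(0,I_m)$. With $U=[-\mathbf 1\ \ I_{m-1}]$ and $Q=UU^T$, the ML problem is
$$\min_{x\in\mathbb R^n}\ f(x):=(d-Ur(x))^TQ^{-1}(d-Ur(x)).\tag{2}$$

The matrix $P=U^TQ^{-1}U$ is the orthogonal projector onto $\mathcal H=\mathbf 1^\perp\subset\mathbb R^m$. Setting $\mu(x)=Pr(x)$ and $\mu^\star=\mu(x^\star)$, we have
$$f(x)=\|y-\mu(x)\|^2,\qquad y=U^TQ^{-1}d=\mu^\star+\sigma Pz.$$
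Let $\Omega=\mathbb R^n\setminus\{a_1,\dots,a_m\}$. On $\Omega$, let $u_i(x)=(x-a_i)/r_i(x)$ and let $J(x)=P[u_1\ \cdots\ u_m]^T$ be the Jacobian of $\mu$. The Gauss-Newton matrix $J^TJ$ is the matrix $\Phi^TQ^{-1}\Phi$ of [1].

Let $\rho$ be the root-mean-square distance of the sensors from their centroid. By the triangle inequality,
$$\|\mu(x)\|^2=\frac1m\sum_{i<j}(r_i(x)-r_j(x))^2\le\frac1m\sum_{i<j}\|a_i-a_j\|^2=m\rho^2.\tag{3}$$
Hence the closure $\mathcal M$ of $\mu(\mathbb R^n)$ is compact. We say that $f$ has *growth constant* $\kappa>0$ if there is a $p\in\mathcal M$ such that
$$\|y-q\|^2-\|y-p\|^2\ge\kappa\|q-p\|^2\qquad\text{for all }q\in\mathcal M.\tag{4}$$
In this case $p$ is the unique point of $\mathcal M$ nearest to $y$, and the optimal solutions of (2) are the points $\hat x$ with $\mu(\hat x)=p$. The definition makes sense even if (2) has no optimal solution. Throughout,
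$$D=6(n+2)\log(7m).$$

## III. Lightweight Solution Methods

### A. Gradient Descent and Levenberg-Marquardt Methods

For a parameter $L>0$, both methods take the form
$$x^{k+1}=x^k-B_k^{-1}\nabla f(x^k).\tag{5}$$
The GD method uses $B_k=LI$. The LM method, with constant damping, uses $B_k=2J(x^k)^TJ(x^k)+LI$. A run stops if it hits a sensor. For fixed $n$, an iteration costs $O(m)$ operations.

### B. Initialization

At large noise the ML estimate may be far from the source, so an estimate of the source need not be a good starting point. Instead, we fix a compact set $X\subset\Omega$ and a finite $\varepsilon$-net $\Gamma\subset X$, meaning that every point of $X$ is within distance $\varepsilon$ of $\Gamma$. We take
$$x^0\in\arg\min_{x\in\Gamma}f(x).\tag{6}$$
The values of $L$ and $\varepsilon$ are given in Theorem 3.

## IV. Theoretical Analysis

### A. Estimation Error of an ML Estimator

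We first bound how well the model can correlate with the noise. Let $\mathcal V$ consist of $0$ and all unit vectors $(\mu(x)-\mu^\star)/\|\mu(x)-\mu^\star\|$, and let $W=\sup_{v\in\mathcal V}\langle z,v\rangle$. Then
$$\langle z,q-\mu^\star\rangle\le W\|q-\mu^\star\|\qquad\text{for all }q\in\mathcal M.\tag{7}$$

**Lemma 1:** *For every array and source, $\mathbb EW^2\le D$.*

*Proof:* Since $W\le\|z\|$, we may assume $m\ge n+2$. Every non-zero $v\in\mathcal V$ has entries $v_i=(r_i(x)-r_i(x^\star)-\beta)/\alpha$ for some $(x,\alpha,\beta)$ with $\alpha>0$. Let $c\in\{-1+j/m:0\le j<2m\}$ and $\ell=r_i(x^\star)+\beta+c\alpha$. Then $v_i\le c$ if and only if
$$\ell\ge0\quad\text{and}\quad \ell^2-\|x-a_i\|^2\ge0.$$
All these comparisons are thus decided by the signs of $4m^2$ polynomials of degree at most two in $n+2$ variables.

By Warren's theorem [11], in the form of [12, Corollary 2.1], $s\ge k$ polynomials of degree at most two in $k$ variables realize at most $(16es/k)^k$ sign vectors in $\{-1,0,1\}^s$. Here this number is at most $(16em^2)^{n+2}<(7m)^{2(n+2)}$. Two vectors with the same signs differ by at most $1/m$ in each entry. Hence $\mathcal V$ has an $m^{-1/2}$-net of at most $(7m)^{2(n+2)}$ points.

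Put $t=(n+2)\log(7m)>12$. The Gaussian maximal inequality gives $\mathbb EW\le2\sqrt t+\mathbb E\|z\|/\sqrt m\le2\sqrt t+1$. As $W$ is $1$-Lipschitz in $z$, the Gaussian Poincaré inequality gives $\operatorname{Var}W\le1$. Thus $\mathbb EW^2\le4t+4\sqrt t+2\le6t$. ∎

To pass from range differences to locations, we use the squaring device of [2]. Let $A$ be the matrix with rows $a_i^T$, and define
$$\gamma(x)=\frac1{\sqrt m}\min_{\|w\|=1}\big\|P[A\ \ r(x)]w\big\|,\qquad R(x)=\max_i r_i(x).$$
We say that the sensors *do not lie on a quadric* if no non-zero polynomial of degree at most two vanishes at all of them. A version of this condition appears in [6], and the eight-sensor array simulated in [1] satisfies it.

**Lemma 2:** *For all $x,x'\in\mathbb R^n$, with $h=\|x'-x\|$,*
$$\|\mu(x')-\mu(x)\|\ge\sqrt m\,\gamma(x)\,\frac{h}{R(x)+h}.\tag{8}$$
*If the sensors do not lie on a quadric, then the continuous function $\gamma$ is positive everywhere.*

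*Proof:* Write $r(x')=r(x)+\beta\mathbf 1+e$, where $e=\mu(x')-\mu(x)$ and $|\beta|\le h$. Expanding $r_i(x')^2-(r_i(x)+\beta)^2$ gives
$$e_i\big(r_i(x')+r_i(x)+\beta\big)=\|x'\|^2-\|x\|^2-\beta^2-2a_i^T(x'-x)-2\beta r_i(x).$$
The vector on the left has norm at most $2(R(x)+h)\|e\|$. After applying $P$, the vector on the right has norm at least $2\sqrt m\,\gamma(x)h$. This proves (8).

If $\gamma(x)=0$, then $a_i^Tw+\beta r_i(x)=c$ for all $i$, for some $c$ and some $(w,\beta)\neq0$. The polynomial $a\mapsto\beta^2\|x-a\|^2-(c-a^Tw)^2$ then vanishes at all sensors. Its quadratic part $\beta^2I-ww^T$ is non-zero because $n\ge2$. ∎

If $f(x)\le f(x^\star)$, then (7) gives $\|\mu(x)-\mu^\star\|\le2\sigma W$. By Markov's inequality, $W\le\sqrt{D/\delta}$ with probability at least $1-\delta$. Applying (8) at $x^\star$ then bounds the sublevel set $\{f\le f(x^\star)\}$, which yields the following result.

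**Proposition 1:** *Let $\delta\in(0,1)$ and $0<\sigma\le\frac14\gamma(x^\star)\sqrt{\delta m/D}$. With probability at least $1-\delta$, problem (2) has an optimal solution, and every optimal solution satisfies*
$$\|\hat x-x^\star\|\le\frac{4R(x^\star)}{\gamma(x^\star)}\,\sigma\sqrt{\frac{D}{\delta m}}.$$

### B. Quadratic Growth of the Objective Function

We now drop all conditions on the noise. The idea is to construct a map that does not decrease volume and whose range contains only data satisfying (4). We then show that this map changes the Gaussian density only slightly.

**Theorem 1:** *Let the array, the source, $\sigma>0$, and $\delta\in(0,1)$ be arbitrary. With probability at least $1-\delta$, the function $f$ has growth constant*
$$\kappa=\frac\delta4\max\left\{\frac1D,\ \frac{\sigma}{\rho\sqrt{mD}}\right\}.\tag{9}$$
*On this event, every optimal solution $\hat x$ of (2) satisfies*
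$$f(x)-f(\hat x)\ge\kappa\|\mu(x)-\mu(\hat x)\|^2\qquad\text{for all }x\in\mathbb R^n,\tag{10}$$
*and, if $\hat x$ is not a sensor,*
$$\nabla^2f(\hat x)\succeq2\kappa\,J(\hat x)^TJ(\hat x).\tag{11}$$

*Proof:* Translate $y$ and $\mathcal M$ by $-\mu^\star$. Then $0\in\mathcal M$, and $y$ has density $\varphi(y)\propto\exp(-\|y\|^2/(2\sigma^2))$ on $\mathcal H$. For any $\kappa>0$, define
$$\psi(w)=\max_{q\in\mathcal M}\Big\{\langle w,q\rangle-\frac{1-\kappa}2\|q\|^2\Big\},\qquad w\in\mathcal H.$$
This function is finite and convex, whatever the sign of $1-\kappa$. It is therefore differentiable on a Borel set $\mathcal E$ of full measure. Every maximizer is a subgradient, so for $w\in\mathcal E$ the maximizer is unique and equals $p(w)=\nabla\psi(w)$. Put
$$T(w)=w+\kappa p(w).$$
If $y=T(w)$ and $p=p(w)$, then expanding the squares gives, for every $q\in\mathcal M$,
$$\|y-q\|^2-\|y-p\|^2-\kappa\|q-p\|^2=2\Big(\psi(w)-\langle w,q\rangle+\frac{1-\kappa}2\|q\|^2\Big)\ge0.$$
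Thus (4) holds for all $y\in T(\mathcal E)$.

Next, we bound the probability of $T(\mathcal E)$. The proximal map $S=(I+\kappa\partial\psi)^{-1}$ is defined on all of $\mathcal H$ and is $1$-Lipschitz [9]. For a Borel set $B\subset\mathcal E$, the set $T(B)=S^{-1}(B)$ is Borel and $S$ maps it onto $B$. Hence $\operatorname{vol}S^{-1}(B)\ge\operatorname{vol}B$. It follows that
$$\int_{T(\mathcal E)}g(S(y))\,dy\ge\int_{\mathcal E}g(w)\,dw$$
for every Borel $g\ge0$. Taking $g=\varphi\circ T$ gives
$$\Pr(y\in T(\mathcal E))\ge\int_{\mathcal E}\varphi(w+\kappa p(w))\,dw=\mathbb E\exp(-Z)\ge1-\mathbb EZ,$$
where, with $w=\sigma Pz$ and $t=\kappa\|p(w)\|/\sigma$, we have by (7)
$$Z=\frac{\kappa\langle w,p(w)\rangle}{\sigma^2}+\frac{\kappa^2\|p(w)\|^2}{2\sigma^2}\le Wt+\frac{t^2}2.$$

It remains to show that $\mathbb EZ\le\delta$ for each of the two values in (9). Let $\kappa=\delta/(4D)$. Since $0\in\mathcal M$, we have
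$$\frac{1-\kappa}2\|p(w)\|^2\le\langle w,p(w)\rangle\le\sigma W\|p(w)\|.$$
Hence $t\le2\kappa W/(1-\kappa)$, and Lemma 1 gives $\mathbb EZ\le2\kappa D/(1-\kappa)^2\le\delta$.

Now let $\kappa=\delta\sigma/(4\rho\sqrt{mD})$. By (3), $\|p(w)\|\le2\rho\sqrt m$, so $t\le\delta/(2\sqrt D)$. Hence $\mathbb EZ\le\delta/2+\delta^2/(8D)\le\delta$.

Inequality (10) follows from (4). The difference of its two sides is minimized at $\hat x$. If $\hat x\in\Omega$, the Hessian of this difference is positive semidefinite there, which is (11). ∎

### C. Local Strong Convexity of the Objective Function

Inequality (11) gives local strong convexity wherever $J(\hat x)$ has full column rank. The next result needs no rank condition and covers all local minimizers.

**Theorem 2:** *Suppose that the sensors do not lie in an affine hyperplane. For every source and every $\sigma>0$, the following hold almost surely.*

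*(a) Every critical point of $f$ in $\Omega$ has a non-singular Hessian. In particular, $f$ is strongly convex near each local minimizer in $\Omega$.*

*(b) If a sensor $a$ is a local minimizer, then $f(x)-f(a)\ge c\|x-a\|$ near $a$ for some $c>0$.*

*Proof:* (a) Let $\Sigma=\{x\in\Omega:\operatorname{rank}J(x)<n\}$. Take $x\in\Sigma$ and a unit vector $v\in\ker J(x)$. Then $u_i^Tv$ has the same value $c$ for all $i$. We have $c\ne0$, since otherwise the sensors lie in a hyperplane. As this holds for every such $v$, the kernel is a line. Also $c^2\neq1$, since otherwise the sensors are collinear.

The second derivative of $\mu$ along $v$ is $\mu_{vv}=(1-c^2)P(1/r_i)_{i=1}^m$. We claim that
$$\mu_{vv}\notin\operatorname{range}J(x).\tag{12}$$
Otherwise, $(1-c^2)/r_i=\alpha+u_i^Tw$ for all $i$, for some $\alpha$ and $w$. Multiplying by $r_i=v^T(x-a_i)/c$ gives $1-c^2=(\alpha v/c+w)^T(x-a_i)$, which again puts the sensors in a hyperplane.

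Since $J(x+tv)v/t\to\mu_{vv}$, (12) shows that $J(x+tv)$ has rank $n$ for small $t\ne0$. Thus the analytic function $\det J^TJ$ is not identically zero on the connected set $\Omega$, and $\Sigma$ is a null set.

Let $\mathcal B$ be the set of all $\mu(x)+e$, where $x\in\Sigma$ and $e\in\mathcal H$ is orthogonal to both $\operatorname{range}J(x)$ and $\mu_{vv}(x)$. Near a point of $\Sigma$, the smallest eigenvalue of $J^TJ$ is simple and has a smooth unit eigenvector $v(x)$. By (12),
$$\mathcal T(x)=J(x)\big(v(x)^\perp\big)+\operatorname{span}\{\mu_{v(x)v(x)}(x)\}$$
is locally a smooth family of $n$-dimensional subspaces of $\mathcal H$. The pairs $(x,e)$ with $e\in\mathcal H\cap\mathcal T(x)^\perp$ form a manifold of dimension $m-1$, in which the pairs with $x\in\Sigma$ form a null set. The image of that set under the smooth map $(x,e)\mapsto\mu(x)+e$ is null in $\mathcal H$. A countable cover of $\Sigma$ shows that $\mathcal B$ is null.

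Now let $F(x,y)=\nabla f(x)=-2J(x)^T(y-\mu(x))$ on $\Omega\times\mathcal H$. Suppose that $F(x,y)=0$ and $DF(x,y)$ is not onto. Then some unit $v$ satisfies $J(x)v=0$ and $\nabla^2f(x)v=0$. Hence
$$0=v^T\nabla^2f(x)v=-2\langle y-\mu(x),\mu_{vv}\rangle,$$
so $y\in\mathcal B$. The remaining zeros of $F$ form a manifold of dimension $m-1$. Its projection to $\mathcal H$ is critical exactly where $\nabla^2f(x)$ is singular. By Sard's theorem, the corresponding $y$ form a null set. Since $y$ has a density, (a) follows.

(b) For $e\in\mathcal H$, let
$$\alpha_a(e)=\sum_{i:\,a_i=a}e_i,\qquad b_a(e)=\sum_{i:\,a_i\ne a}e_iu_i(a).$$
The entries $e_i$ with $a_i\neq a$ are unconstrained, and the corresponding $u_i(a)$ span $\mathbb R^n$. So $b_a$ has rank $n\ge2$, and the quadratic form $\alpha_a^2-\|b_a\|^2$ is non-zero. Therefore
$$\{e\in\mathcal H:|\alpha_a(e)|=\|b_a(e)\|\}\ \text{ is a null set.}\tag{13}$$
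With $e=y-\mu(a)$, we have
$$f(a+\xi)-f(a)=-2\big(\alpha_a(e)\|\xi\|+b_a(e)^T\xi\big)+O(\|\xi\|^2).$$
Local minimality forces $-\alpha_a(e)\ge\|b_a(e)\|$. By (13), this inequality is almost surely strict. ∎

### D. Convergence of the GD and LM Methods

The derivatives of $f$ grow linearly with $\sigma$, and so does the second term in (9). The conditioning of $f$ can therefore be bounded uniformly in $\sigma$.

**Theorem 3:** *Let $X$ be a non-empty compact set on which $0<\eta\le r_i\le R$ for all $i$ and $\gamma\ge\gamma_0>0$. There are constants $C_1,C_2$, depending only on $n,\eta,R,\gamma_0$, with the following property. For any source, $\sigma>0$, and $\delta\in(0,1)$, set*
$$L=C_1\big(m+\sigma\sqrt{m/\delta}\big),\qquad K=C_2\delta^{-3/2}\log m,\qquad\varepsilon=\tfrac14K^{-3/2}.$$
*With probability at least $1-2\delta$, if (2) has an optimal solution $\hat x\in X$, then it is the only optimal solution,*
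$$\frac LK I\preceq\nabla^2f(x)\preceq LI\qquad\text{whenever }\|x-\hat x\|\le\frac1K,\tag{14}$$
*and the GD and LM iterates (5), initialized by (6), satisfy*
$$\|x^k-\hat x\|^2\le K^{-2}\Big(1-\frac1{2K}\Big)^k.\tag{15}$$

*Proof:* Below, $C$ denotes constants depending only on $n,\eta,R$. Note that $\rho\le R$. Write
$$f=\|\mu-\mu^\star\|^2-2\sigma g+\text{const},\qquad g(x)=\langle z,\mu(x)-\mu^\star\rangle.$$
Let $X'$ be the open $\eta/2$-neighborhood of $X$. On $X'$, the partial derivatives of $\mu-\mu^\star$ of orders $0$ through $n+4$ have norm at most $C\sqrt m$; for order $0$, use (3). Hence the Sobolev norm of $g$ satisfies $\mathbb E\|g\|^2_{H^{n+4}(X')}\le Cm$.

Apply Markov's inequality and then the Sobolev embedding $H^{n+4}\subset C^3$ on balls of radius $\eta/2$. With probability at least $1-\delta$, the derivatives of $g$ up to order three are at most $C\sqrt{m/\delta}$ throughout $X'$. Those of $\|\mu-\mu^\star\|^2$ are at most $Cm$. So, for a suitable $C_1\ge2$, the Hessian of $f$ has norm at most $L$ and is $L$-Lipschitz on each open ball of radius $\eta/2$ centered in $X$.

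Intersect this event with that of Theorem 1. By (9), $\kappa m\ge\frac{\delta}{8D}(m+\sigma\sqrt m/R)$. We can therefore choose $C_2$ so that $K\ge\max\{1,4/\eta\}$ and $\lambda:=L/K\le\kappa m\gamma_0^2/R^2$. With $h=\|x-\hat x\|$, (8) and (10) give
$$f(x)-f(\hat x)\ge\lambda\Big(\frac{Rh}{R+h}\Big)^2\qquad\text{for all }x\in\mathbb R^n.\tag{16}$$
This implies uniqueness and $\nabla^2f(\hat x)\succeq2\lambda I$. The Lipschitz bound then gives (14).

Let $\Delta_k=f(x^k)-f(\hat x)$. Some point of $\Gamma$ is within $\varepsilon$ of $\hat x$, so $\Delta_0\le L\varepsilon^2/2=\lambda/(32K^2)$. Suppose that $\Delta_k\le\lambda/(32K^2)$. The right side of (16) is at least $\lambda/(16K^2)$ when $h\ge1/(2K)$, so $\|x^k-\hat x\|<1/(2K)$.

Since $\|J\|_{\rm op}^2\le m\le L/2$, both methods have $LI\preceq B_k\preceq2LI$. The step has length at most $\|\nabla f(x^k)\|/L\le\|x^k-\hat x\|$, so it stays in the ball of (14). Consequently,
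$$\Delta_{k+1}\le\Delta_k-\tfrac12\nabla f(x^k)^TB_k^{-1}\nabla f(x^k)\le\Delta_k-\frac{\|\nabla f(x^k)\|^2}{4L}\le\Big(1-\frac1{2K}\Big)\Delta_k,$$
where the last step uses the strong convexity bound $\|\nabla f(x^k)\|^2\ge2\lambda\Delta_k$. Induction and $\|x^k-\hat x\|^2\le2\Delta_k/\lambda$ give (15). ∎

The net can be chosen with $O(K^{3n/2})$ points. In the setting of Theorem 3, accuracy $\epsilon$ thus costs $O\big(m(K^{3n/2}+K\log(1/\epsilon))\big)$ operations at every noise level. The step parameter $L$ does use $\sigma$, and we claim only a linear rate for the LM method.

For a fixed array, one set $X$ serves all noise levels, so the condition $\hat x\in X$ can be removed.

**Corollary 1:** *Suppose that the sensors do not lie on a quadric. Let $X_0\subset\Omega$ be compact and $\delta\in(0,1/3)$. There is a compact $X\subset\Omega$, depending only on the array, $X_0$, and $\delta$, such that the following holds for every $x^\star\in X_0$ and every $\sigma>0$. With probability at least $1-3\delta$, if (2) has an optimal solution, then it is unique, and either it is a sensor or (14) and (15) hold with the parameters of Theorem 3.*

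*Proof:* Let $X_k=\{x:1/k\le r_i(x)\le k\text{ for all }i\}$ for $k\ge1$. By Lemma 2, $\gamma$ has a positive minimum on each non-empty $X_k$, and (10) implies uniqueness. It thus suffices to find $k$ such that the probability of an optimal solution in $\Omega\setminus X_k$ is at most $\delta$, uniformly in $x^\star$ and $\sigma$.

Proposition 1 gives this for all large $k$ when $\sigma\le\sigma_0$, for some $\sigma_0>0$. For $\sigma\ge\sigma_0$, we show that the probability of a critical point in $\Omega\setminus X_k$ tends to zero uniformly.

Suppose not. Then along a subsequence there are sources $x_k^\star\to x^\star$ and noise levels with $\tau_k=1/\sigma_k\to\tau\in[0,1/\sigma_0]$ for which this probability stays bounded away from zero. By the reverse Fatou lemma, for a set of $z$ of positive probability there are infinitely many $k$ and points $x_k\in\Omega\setminus X_k$ with
$$J(x_k)^Te^k=0,\qquad e^k=Pz+\tau_k\big(\mu(x_k^\star)-\mu(x_k)\big).\tag{17}$$
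For each such $z$, a further subsequence of $x_k$ tends to a sensor or to infinity.

If $x_k$ tends to a sensor $a$, then (17) reads $\sum_ie_i^ku_i(x_k)=0$. In the limit, $|\alpha_a(e)|=\|b_a(e)\|$ with $e=Pz+\tau(\mu(x^\star)-\mu(a))$. By (13), this confines $z$ to a null set.

If $\|x_k\|\to\infty$, use coordinates $x=u/t$ with $\|u\|=1$ and $t>0$. The map
$$\nu(u,t)=\mu(u/t)=P\left(\frac{t\|a_i\|^2-2u^Ta_i}{1+\|u-ta_i\|}\right)_{i=1}^m$$
extends smoothly across $t=0$. Its derivative at $(u,0)$ in a direction $(w,s)$, with $w\perp u$, is
$$P\Big(\tfrac s2\big(\|a_i\|^2-(u^Ta_i)^2\big)-w^Ta_i\Big)_{i=1}^m.$$
Since the sensors do not lie on a quadric, $D\nu(u,0)$ has rank $n$. By the chain rule and (17), for some unit $u$,
$$Pz=e+\tau\big(\nu(u,0)-\mu(x^\star)\big),\qquad e\in\mathcal H,\quad D\nu(u,0)^Te=0.$$
Such pairs $(u,e)$ form a manifold of dimension $(n-1)+(m-1-n)=m-2$. So $Pz$ lies in a fixed null subset of $\mathcal H$. Both cases have probability zero, a contradiction. ∎

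This compactness argument does not give an explicit $X$. An optimal solution at a sensor can be found by evaluating $f$ at the $m$ sensors.

## V. Examples

*Example 1.* The sensors must be treated separately at every noise level. Fix $i$, put $e=y-\mu(a_i)$, and suppose that $e_j>0$ for all $j\ne i$. This event has positive probability for every array, source, and $\sigma$. On it,
$$\langle e,\mu(x)-\mu(a_i)\rangle=\sum_{j\ne i}e_j\big(r_j(x)-r_i(x)-\|a_j-a_i\|\big)\le0$$
for all $x$. Hence $a_i$ is an optimal solution. Since $\alpha_{a_i}(e)<0$, the function $f$ is not differentiable there.

*Example 2.* For $n=2$, Theorem 1 guarantees the growth constant $\delta/(96\log(7m))$. An array on a parabola shows that no guarantee valid for all arrays and noise levels has a better order.

**Theorem 4:** *Let $n=2$ and $\delta\in(0,1/2]$. For all sufficiently large $m$, there are an array, a source, and a noise level for which (4) with $\kappa=2\delta/\log m$ fails with probability greater than $\delta$.*

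*Proof:* Identify $\mathbb R^2$ with $\mathbb C$. Let $N=\lfloor\sqrt m\rfloor$ and $\Lambda>1$. Put $s_0=0$ and $s_j=\Lambda^j$ for $1\le j\le N+1$, and define the sites $c_j=(s_j+\mathrm i)^2$. Place one sensor at each of $c_1,\dots,c_N$, and split the rest as evenly as possible between $c_0$ and $c_{N+1}$. Take $x^\star=0$ and $\sigma=1/m$.

Write $x=-\zeta^2$ with $\zeta=\xi+\mathrm i\omega$. Since $(|x|+|c_j|)^2-|x-c_j|^2=4(\xi-\omega s_j)^2$, we have
$$E_j:=|x|+|c_j|-|x-c_j|=\frac{4(\xi-\omega s_j)^2}{|x|+|c_j|+|x-c_j|}.\tag{18}$$
Moreover, $\mu(x)-\mu^\star=-PE$, where $E\in\mathbb R^m$ assigns $E_j$ to each sensor at $c_j$. For $1\le j\le N$, let $V_j$ be the plane of vectors in $\mathcal H$ that are constant on the sensors before site $j$ and constant on those after it. We fix $m$, let $\Lambda\to\infty$, and prove two claims.

*Claim 1: Every subsequential limit of points of $\mathcal M-\mu^\star$ lies in $\bigcup_jV_j$.*

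It suffices to consider points $\mu(x)-\mu^\star$, with $x$ depending on $\Lambda$. Since $0\le E_0\le2$ and $PE$ converges, all $E_j$ are bounded. Pass to a subsequence on which every $E_j$ converges and every $|x|/|c_j|$ converges in $[0,\infty]$. Call $j$ *low* if this ratio tends to $\infty$, and *high* if it tends to $0$. The low indices come first, the high ones come last, and at most one index is neither.

If $0$ is high, then $E_j\le2|x|\to0$ for all $j$. Otherwise, (18) gives
$$E_j=(2+o(1))\frac{(\xi-\omega s_j)^2}{|\zeta|^2}\ \ (j\text{ low}),\qquad E_j=(2+o(1))(\omega+o(1))^2\ \ (j\text{ high}).$$
If some index is high, then $\omega$ is bounded and $\omega s_j/|\zeta|\to0$ for low $j$. The low entries then share one limit and the high entries another.

If no index is high, then $|c_{N+1}|=O(|x|)$, and boundedness of $E_{N+1}$ gives $\omega s_{N+1}=O(|\zeta|)$. Every $j\le N$ is then low with $\omega s_j/|\zeta|\to0$, so $E_0,\dots,E_N$ share one limit. The claim follows in each case.

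*Claim 2: If $v\in V_j$ and $\|v\|\le1/2$, then $\operatorname{dist}(v,\mathcal M-\mu^\star)\to0$.*

Take $\xi=ts_j$, with $t\ne0$ and $\omega>0$ fixed. By (18), the entries of $E$ before, at, and after site $j$ tend to
$$2,\qquad\frac{2(t-\omega)^2}{1+t^2},\qquad2\omega^2,$$
respectively. As $t$ varies, the middle values are dense in $[0,2+2\omega^2]$. We can thus approximate every triple in $\{2\}\times[1,3]^2$. After adding a constant, $-v$ has this form.

Let $\Pi_j$ be the orthogonal projector onto $V_j$. Let $j_1$ and $j_2$ index the largest and second largest values of $\|\Pi_jz\|$; almost surely there are no ties. Suppose that $\sigma\|z\|\le1/2$. The nearest points of $\mathcal M-\mu^\star$ to $\sigma Pz$ are bounded, and by the two claims they converge to $\sigma\Pi_{j_1}z$. By Claim 2, we may test (4) with $q-\mu^\star\to\sigma\Pi_{j_2}z$. Hence (4) fails for all large $\Lambda$ whenever
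$$\kappa>\theta_m:=\frac{\|\Pi_{j_1}z\|^2-\|\Pi_{j_2}z\|^2}{\|\Pi_{j_1}z-\Pi_{j_2}z\|^2}.$$

It remains to find the limiting law of $\theta_m$ as $m\to\infty$. Label the sensor at $c_j$ by $j$ for $1\le j\le N$, and let $\mathbf e_j$ be its coordinate vector. Let $S_j^-$ and $S_j^+$ be the sums of the entries of $z$ before and after site $j$, with $m_j^-$ and $m_j^+$ terms. Then
$$\|\Pi_jz\|^2=z_j^2+\frac{(S_j^-)^2}{m_j^-}+\frac{(S_j^+)^2}{m_j^+}-\frac{(\mathbf 1^Tz)^2}m.$$
We have $m_j^\pm\sim m/2$. By Kolmogorov's maximal inequality, the partial sums of $z_1,\dots,z_N$ are uniformly $O_{\Pr}(\sqrt N)$. Thus, uniformly in $j$,
$$\|\Pi_jz\|^2=z_j^2+A_m+o_{\Pr}(1),\qquad\|\Pi_jz-z_j\mathbf e_j\|=O_{\Pr}(1),$$
where $A_m$ does not depend on $j$.

By classical extreme value theory [13], the two largest of $z_1^2,\dots,z_N^2$ are both $(2+o_{\Pr}(1))\log N$, and half their difference converges in law to a standard exponential variable. The denominator of $\theta_m$ is therefore $(2+o_{\Pr}(1))\log m$, and $\theta_m\log m$ converges in law to a standard exponential variable. Hence
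$$\Pr\Big(\theta_m<\frac{2\delta}{\log m},\ \sigma\|z\|\le\frac12\Big)\to1-e^{-2\delta}>\delta.$$
For each large $m$, Fatou's lemma now provides a suitable $\Lambda$. ∎

## VI. Conclusion

For Gaussian noise and sensors not lying in a hyperplane, the ML objective for TDOA localization is almost surely locally strongly convex at its local minimizers away from the sensors, whatever the noise level. For every array, it has a global growth constant of order $\delta/(n\log m)$ with probability at least $1-\delta$, and this order is optimal in the plane. For arrays not lying on a quadric, this gives the GD and LM methods a convergence guarantee that is uniform in the noise level, under the conditions of Corollary 1. Theorem 4 concerns global growth only. We do not know whether the factor $\log m$ is also necessary in the Hessian bound (11).
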